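# The crossing dimension characterizes learning near-optimal policies from a single sample path

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sets of action-value functions allow a near-optimal policy to be learned from one trajectory of a known, randomized behaviour policy. The Markovian Decision Problem (MDP) is discounted and has finitely many actions, and we know only that the set contains its optimal action-value function. We answer the question for every bounded set. Learning from a mixing trajectory is possible if and only if a margin version of the VC-crossing dimension is finite at every margin. Learning without mixing is possible if and only if the sequential version of this dimension is finite at every margin. The same two conditions characterize learning with a simulator and online learning, respectively. Neither Bellman completeness nor concentrability is needed, and the values themselves need not be learnable. The sample complexity is linear in the dimension up to logarithms, and the exponent of our rate is optimal.

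**Key words** Reinforcement learning, off-policy learning, learnability, crossing dimension, mixing, finite-sample bounds

## 1 Introduction

A controller often has to be designed from one long record of a system run by an earlier, partly randomized controller. The designer expresses prior knowledge by choosing a set $\mathcal F$ of candidate action-value functions. In classification and regression, a combinatorial dimension tells us exactly which choices make learning possible. Our aim is the corresponding statement for control.

Antos, Szepesvári and Munos (2008) gave finite-sample bounds for this setting. They require that $\mathcal F$ be nearly closed under Bellman operators (*completeness*), that the data dominate future-state distributions (*concentrability*), and that the trajectory mix rapidly. They also require a finite *VC-crossing dimension*, a quantity they introduced to measure in how many ways two candidates can cross. It entered through a step of their proof, and later analyses have mostly used the capacity of the values instead. They suggested that mixing is essential.

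We show that, once a margin is added, crossings are exactly what matters. Call a set of states *crossed* if every assignment of actions to them is wrong at all of them, by more than a margin $\eta$, according to some member of $\mathcal F$. Our main result (Theorem 4) has two parts.

- $\mathcal F$ is learnable from a mixing path if and only if crossed sets have bounded size for each $\eta>0$. A simulator does not enlarge the family of learnable sets.
- $\mathcal F$ is learnable from an arbitrary stationary path if and only if crossed *trees* have bounded depth for each $\eta>0$. Letting the learner choose the actions does not enlarge this family.

Thus mixing is essential precisely for the sets that satisfy the first condition but not the second. Both conditions can hold when the values cannot be estimated at all. For the product sets used by Antos et al., the first condition says that control is possible exactly when the component set is a uniform Glivenko–Cantelli class.

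For dimension $d$ and path length $N$, the estimation error is of order $(d/N)^\kappa$ up to logarithms (Theorem 5). Here $\kappa=\min\{1/2,\log\gamma/\log\pi_0\}$, where $\gamma$ is the discount factor and $\pi_0$ is the least action probability. The required sample size is therefore exponential in the effective horizon. This is unavoidable, even under completeness and concentrability (Theorem 6). If the differences between actions are linearly parameterized, however, those two assumptions give a fully polynomial bound, still with no model of the values (Theorem 7).

The main difficulty is that uniform convergence is unavailable: both $\mathcal F$ and its set of greedy policies may have infinite capacity. We therefore build a finite family of other policies from the observed states alone, and use the rewards only to choose among them. The lower bounds must hold for every $\mathcal F$, including sets whose values at one state encode the best actions at others.

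Section 2 contains the definitions and Section 3 the algorithm. Section 4 states the results and proves the main one. Related work and open questions are discussed in Sections 5 and 6. The remaining proofs are in the Appendix.

## 2 Definitions

We consider an MDP with state space $\mathcal X$, action set $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

**Assumption 1 (MDP Regularity)** *The number of actions, $L\ge2$, is finite, and the rewards lie in $[-1,1]$.*

Apart from the behaviour policy, policies are stationary and deterministic. The symbols $V^\pi,V^*,Q^*,T^\pi,T$ denote the usual value functions and Bellman operators. The loss of $\pi$ at $x$ is

$$\mathcal L(\pi,x)=V^*(x)-V^\pi(x)=\mathbb E_\pi\Big[\sum_{j\ge0}\gamma^j\big(V^*(X_j)-Q^*(X_j,\pi(X_j))\big)\,\Big|\,X_0=x\Big].\tag{1}$$

It lies in $[0,2H]$. Its average under a distribution $\rho$ is $\mathcal L(\pi,\rho)$.

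**Assumption 2 (Sample Path)** *The path $(X_t,A_t,R_t)_{t\le N}$ is generated by a known stochastic policy $\pi_b$ with $\pi_b(a|x)\ge\pi_0>0$. It is stationary, with unknown state distribution $\nu$.*

If $P_b$ is the state kernel under $\pi_b$, the mixing coefficients are $\beta_j=\int\|P_b^j(\cdot|x)-\nu\|_{TV}\,\nu(dx)$. A *window* is a run of consecutive steps. We use the blocking lemma of Yu (1994): the joint law of $n$ windows separated by gaps of $\tau$ steps is within total variation $n\beta_\tau$ of the law of independent copies.

Let $\mathcal F$ be a nonempty set of real functions on $\mathcal X\times\mathcal A$, and fix a margin $\eta\ge0$. We say that $Q$ *refutes* $a$ at $x$ if

$$Q(x,a)<\max_bQ(x,b)-\eta .$$

A policy is *$\eta$-greedy* for $Q$ if none of its actions is refuted by $Q$. For $\mathcal H\subset\mathcal F$, let $\mathcal H_{x,a}$ consist of the members of $\mathcal H$ that refute $a$ at $x$.

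**Definition 1 (Crossing Dimensions)** *Distinct states $x_1,\dots,x_d$ are* crossed *by $\mathcal H$ if for every $\sigma\in\mathcal A^d$ some $Q_\sigma\in\mathcal H$ refutes $\sigma_i$ at $x_i$ for all $i$. The* crossing dimension *$d(\eta)$ is the supremum of the sizes of the sets crossed by $\mathcal F$.*

*A* crossed tree *of depth $d$ is defined in the same way, except that $x_i$ may depend on $\sigma_1,\dots,\sigma_{i-1}$. The states must still be distinct for each $\sigma$. The* sequential crossing dimension *$d^{\rm seq}(\eta)$ is the supremum of the depths of the trees crossed by $\mathcal F$.*

The empty set is crossed by $\mathcal H$ exactly when $\mathcal H\neq\emptyset$.

The letter $c$ denotes absolute constants. We assume that the policies constructed below are measurable. This is automatic for countable $\mathcal X$, and no bound depends on the size of $\mathcal X$.

## 3 Algorithm

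The algorithm constructs a finite family of *experts*, each of which proposes a policy before each window. It then weights the experts by their estimated costs. Fix $n\ge2$ and the window length $\ell=\lceil\log_2n\rceil$. The windows are $W_i=(X_{i,j},A_{i,j},R_{i,j})_{0\le j<\ell}$ for $i=1,\dots,n$.

**Predictors.** A predictor consists of a set $\mathcal H\subset\mathcal F$, a set $U$ of states, and a table of actions. Initially $\mathcal H=\mathcal F$ and the table is empty. At a state in the table, it predicts the stored action. At $x\in U$, it predicts the first action $a$ that minimizes $\Psi(\mathcal H_{x,a},U\setminus\{x\})$. We use two potentials $\Psi$:

- $\Psi_{\rm set}(\mathcal H,U)$ is the number of subsets of the finite set $U$ that are crossed by $\mathcal H$.
- $\Psi_{\rm tree}(\mathcal H,U)$ is the largest depth of a tree with states in $U$ that is crossed by $\mathcal H$. It is $-1$ if $\mathcal H=\emptyset$.

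Suppose that the prediction at $x\in U$ is $a$. A *correction* at $x$ replaces $(\mathcal H,U)$ by $(\mathcal H_{x,a},U\setminus\{x\})$ and stores an action $b$ for $x$. It is *justified by $Q$* if $Q$ refutes $a$, but not $b$, at $x$.

**Lemma 1 (Number of Corrections)** *A sequence of corrections justified by one $Q\in\mathcal F$ has length at most $L\,d(\eta)\log(|U|+1)$ for $\Psi_{\rm set}$, and at most $d^{\rm seq}(\eta)$ for $\Psi_{\rm tree}$.*

*Proof* Justified corrections keep $Q$ in $\mathcal H$, so $\Psi_{\rm set}\ge1$ and $\Psi_{\rm tree}\ge0$ throughout.

If $S\subset U\setminus\{x\}$ is crossed by some $\mathcal H_{x,a}$, then it is crossed by $\mathcal H$. If it is crossed by all $L$ of these sets, then $S\cup\{x\}$ is also crossed by $\mathcal H$. Since $L\le2(L-1)$,

$$\sum_a\Psi_{\rm set}(\mathcal H_{x,a},U\setminus\{x\})\le(L-1)\,\Psi_{\rm set}(\mathcal H,U).$$

Each correction thus multiplies $\Psi_{\rm set}$ by at most $1-1/L$. Its initial value is at most $(|U|+1)^{d(\eta)}$, which gives the first bound.

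Each correction lowers $\Psi_{\rm tree}$ by at least one. Otherwise every $\mathcal H_{x,a}$ would cross a tree of depth $\Psi_{\rm tree}(\mathcal H,U)$ in $U\setminus\{x\}$, and joining these trees under the root $x$ would give a deeper one. □

**Experts for an arbitrary path.** Let $d=\max\{1,d^{\rm seq}(\eta)\}$. A *script* is a set of at most $d$ instructions $(i,j,b)$, meaning "after window $i$, correct at $X_{i,j}$ and store $b$". Instructions are executed in lexicographic order, and are ignored at states already in the table. A script $e$ drives a predictor with $U=\mathcal X$ and potential $\Psi_{\rm tree}$. Its proposal $\pi_{e,i}$ is the prediction rule just before window $i$. There are at most $(1+n\ell L)^d$ scripts.

**Experts for a mixing path.** Let $d=\max\{1,d(\eta)\}$, and let $k$ be the least positive integer with $k\ge4L^2d\log(k+1)$. A *voter* is specified by states $x_1,\dots,x_k$, proper subsets $B_1,\dots,B_k$ of $\mathcal A$, and an index $i\le k$. On input $x$ it proceeds as follows.

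1. It starts a predictor with potential $\Psi_{\rm set}$ and $U=\{x\}\cup\{x_j:j\ne i\}$.
2. For $j=1,\dots,i-1$, if the prediction at $x_j$ lies in $B_j$, it corrects there and stores the first action outside $B_j$.
3. It returns the prediction at $x$.

A *committee* takes the plurality vote of $h=\lceil2L\log(n+1)\rceil$ voters. Given auxiliary states $\xi_1,\dots,\xi_n$, the experts are all committees whose voters use states from this list. They are indexed by their descriptions, in which each state is named by its position in the list. A committee proposes the same policy before every window.

**Weighting.** Let $0<u\le\pi_0$ be a parameter, and put

$$m=\Big\lfloor\frac{\log u}{\log\pi_0}\Big\rfloor,\qquad s=\sum_{j<m}\gamma^j\pi_0^{-(j+1)/2}.$$

We shall always have $u\ge1/n$, so that $m\le\ell$. Call $(1-R)/2\in[0,1]$ the cost of a step with reward $R$. Let $J^\pi=(H-V^\pi)/2$ be the expected discounted cost, and let $J^\pi_m$ be the contribution of the first $m$ steps. We estimate the latter by

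$$\hat J(\pi,W_i)=\sum_{j<m}\gamma^j\,\frac{1-R_{i,j}}2\prod_{t\le j}\frac{\mathbb I\{A_{i,t}=\pi(X_{i,t})\}}{\pi_b(A_{i,t}|X_{i,t})}.$$

The selection procedure is shown in Figure 1.

```
SelectPolicy(W_1, ..., W_n, experts, u)
  λ ← sqrt(u)/s
  for i = 1 to n do
      q_i(e) ∝ exp( −λ Σ_{t<i} Ĵ(π_{e,t}, W_t) )
  end for
  draw I uniformly from {1, ..., n}, then draw e from q_I
  return π_{e,I}
```
**Fig. 1** Selection among the experts

**Lemma 2 (Unbiased Cost)** *If $W$ is generated by $\pi_b$ from $x$, then $\mathbb E\hat J(\pi,W)=J_m^\pi(x)$ and $\mathbb E\hat J(\pi,W)^2\le s^2$.*

*Proof* The $j$-th product is the density of the first $j+1$ steps under $\pi$ with respect to their law under $\pi_b$. This gives the first claim. The product has mean one and is at most $\pi_0^{-j-1}$, so its second moment is at most $\pi_0^{-j-1}$. Minkowski's inequality gives the second claim. □

## 4 Main Result

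We first specify what is meant by learning.

**Definition 2 (Learnability)** *Fix $L$, $\gamma$ and $\pi_0\le1/L$. The set $\mathcal F$ is* learnable *in one of the following protocols if some algorithm has expected loss tending to zero as $N\to\infty$, uniformly over all instances of the protocol with $Q^*\in\mathcal F$.*

- Mixing path: *Assumption 2 holds, and $\beta_j\le\bar\beta_j$ for a given sequence $\bar\beta_j\to0$. The loss of the output $\hat\pi$ is $\mathcal L(\hat\pi,\nu)$.*
- Simulator: *Each of $N$ calls returns either a draw from an unknown distribution $\rho$, or a reward and next state for a chosen state-action pair. The loss is $\mathcal L(\hat\pi,\rho)$.*
- Arbitrary path: *Assumption 2 holds. The loss is $\mathcal L(\hat\pi,X_{N+1})$.*
- Online: *The learner chooses $N$ actions from an arbitrary initial state, without resets. The loss is $\frac1N\sum_t\big(V^*(X_t)-Q^*(X_t,A_t)\big)$.*

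In the third protocol the new controller takes over where the record ends. Averaging over $\nu$ would be unreasonable there, since the path may never leave one of two equally likely regions. Under mixing the two criteria give the same notion of learnability: discarding the last $\tau$ steps makes them differ by at most $2H\beta_\tau$.

The next statement compares our dimensions with earlier ones.

**Proposition 3 (Properties of the Crossing Dimensions)**

*a) We have $d(\eta)\le d^{\rm seq}(\eta)$. Neither changes when arbitrary functions of the state are added to members of $\mathcal F$.*

*b) If $\mathcal F$ is uniformly bounded and has finite fat-shattering dimension at every scale, then $d(\eta)<\infty$ for all $\eta>0$. For product sets $\mathcal F=\mathcal F_0^L$ the converse holds. For $L=2$, $d(\eta)$ is at most the VC-crossing dimension of $\mathcal F_0$, that is, the VC-dimension of the sets $\{f_1\ge f_2\}$ with $f_1,f_2\in\mathcal F_0$.*

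*c) Let $\mathcal X=[0,1]$, $L=2$ and $\mathcal F_0=\{\frac12\mathbb I_{[0,t]}:t\in[0,1]\}$. Then $\mathcal F_0^2$ has $d^{\rm seq}(0)\le1$, although thresholds have infinite Littlestone dimension. If the constant $1/4$ is added to $\mathcal F_0$, then $d^{\rm seq}(\eta)=\infty$ for $0<\eta<1/4$, while $d(\eta)$ stays finite.*

**Theorem 4 (Characterization)** *Let the members of $\mathcal F$ be bounded in absolute value by $1/2$.*

*a) The following are equivalent: $\mathcal F$ is learnable from a mixing path; $\mathcal F$ is learnable with a simulator; $d(\eta)<\infty$ for all $\eta>0$.*

*b) The following are equivalent: $\mathcal F$ is learnable from an arbitrary path; $\mathcal F$ is learnable online; $d^{\rm seq}(\eta)<\infty$ for all $\eta>0$.*

The bound $1/2$ ensures that every member of $\mathcal F$ can be realized as $Q^*$ under any dynamics. It is used only for necessity.

The quantitative version needs no realizability. Let $\underline V_Q$ be the pointwise infimum of $V^\pi$ over the $\eta$-greedy policies of $Q$. The approximation error is

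$$\mathcal E_\eta=\inf_{Q\in\mathcal F}\int(V^*-\underline V_Q)\,d\nu .$$

By (1), $\mathcal E_\eta\le H(\eta+2\inf_{Q\in\mathcal F}\|Q-Q^*\|_\infty)$. Unlike the inherent Bellman error, it cannot increase when $\mathcal F$ is enlarged.

The estimation error is expressed through

$$\Phi(u)=\sum_{j\ge0}\gamma^j\min\Big\{1,\sqrt{u\,\pi_0^{-j-1}}\Big\},\qquad \kappa=\min\Big\{\frac12,\frac{\log\gamma}{\log\pi_0}\Big\}.$$

For $u\le\pi_0$, using $\gamma\le\pi_0^\kappa$, we have

$$\Phi(u)=s\sqrt u+H\gamma^m\le\big(H+\log_2(1/u)\big)(u/\pi_0)^\kappa.\tag{2}$$

For $u>\pi_0$ we have $\Phi(u)=H$, and the upper bounds below hold for any output.

**Theorem 5 (Finite-sample Bounds)** *Let Assumptions 1 and 2 hold, let $\mathcal F$ be arbitrary, and let $\eta\ge0$.*

*a) Let $d=\max\{1,d(\eta)\}$ and $u=cL^4d\log^3(Ln)/n$. If $\tau\ge1$ and $N\ge2n(\ell+\tau)$, the algorithm with committees achieves*

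$$\mathbb E\,\mathcal L(\hat\pi,\nu)\le\mathcal E_\eta+5H\Phi(u)+4Hn\beta_\tau .$$

*b) Let $d=\max\{1,d^{\rm seq}(\eta)\}$ and $u=cd\log(Ln)/n$. If $N\ge n\ell$, the algorithm with scripts achieves*

$$\mathbb E\,\mathcal L(\hat\pi,X_{N+1})\le\mathcal E_\eta+5H\Phi(u).$$

*Conversely, let $\mathcal F$ be bounded by $1/2$, and consider worst-case expected losses over instances with $Q^*\in\mathcal F$.*

*c) If $d(\eta)\ge6LN$, every algorithm loses at least $H\eta/(2L)$, both on a path with independent states and with a simulator.*

*d) If $d^{\rm seq}(\eta)\ge96LN$, every algorithm loses at least $\eta/(4L)$, both on an arbitrary path of length $N$ and online over $2N$ steps.*

For example, fix $L,\gamma,\pi_0$ and an exponential mixing rate. For every $\mathcal F$ bounded by $1/2$, the path length $N(\varepsilon)$ needed for loss $\varepsilon$ then satisfies

$$\frac{d(4L\varepsilon/H)}{6L}\le N(\varepsilon)\le\tilde O\Big(\big(1+d(\varepsilon/(2H))\big)\,\varepsilon^{-1/\kappa}\Big).$$

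The last two results describe what completeness and concentrability add. Let $c_{\rho,\nu}(j)$ be the supremum of the density, with respect to $\nu$, of the state distribution reached from $\rho$ after $j$ steps of any sequence of policies. Put $C=(1-\gamma)^2\sum_{j\ge0}(j+1)\gamma^jc_{\rho,\nu}(j)$.

**Theorem 6 (Optimality of the Exponent)** *Let $L=2$, $\pi_0\le1/2$ and $N\ge d\ge1$. There are a set $\mathcal F$ with $d^{\rm seq}(0)\le d$ and a family of instances such that:*

- *$Q^*\in\mathcal F$, and $T^\pi\mathcal F\subset\mathcal F$ for every policy $\pi$ that is greedy for a member of $\mathcal F$;*
- *$c_{\nu,\nu}(j)\le2$ and $\beta_j\le\exp(-j/(c\log(2N/d)))$ for all $j$;*
- *under either path criterion, every algorithm has worst-case expected loss at least $c_\gamma(d/N)^\kappa/\log^2(2N/d)$, where $c_\gamma>0$ depends only on $\gamma$.*

**Theorem 7 (Polynomial Bound without a Model of the Values)** *Let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ be bounded. Let $\mathcal F$ consist of all functions $v(x)+\theta^\top\phi(x,a)$, where $\theta\in\mathbb R^d$ and $v$ is any bounded measurable function. Suppose that Assumptions 1 and 2 hold and that $T\mathcal F\subset\mathcal F$. If $N\ge Kn(K+\tau)$, then $KL$ linear least-squares fits yield a policy with*

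$$\mathbb E\,\mathcal L(\hat\pi,\rho)\le cH^4\sqrt{\frac{CLd\log n}{\pi_0\,n}}+2H^2\gamma^K+2HKn\beta_\tau .$$

On an infinite state space this set has infinite pseudo-dimension, whereas for $L=2$ its crossing dimension is at most $d$. The theorem covers systems with $P(\cdot|x,a)=P_0(\cdot|x)+\phi(x,a)^\top\psi(\cdot)$ and $r(x,a)=r_0(x)+\phi(x,a)^\top w$, where $P_0$ and $r_0$ are arbitrary.

### 4.1 Bounds on the Error of the Committees

**Lemma 8** *Let $\xi_1,\dots,\xi_n$ be independent draws from any distribution $\mu$, and let $u\le1$ be as in Theorem 5a. There are at most $e^{nu}$ committee descriptions. For every $Q\in\mathcal F$, one can choose a committee $\pi^\circ$, as a function of $Q$ and the $\xi_i$, such that*

$$\mathbb E\,\mu\{x:Q\text{ refutes }\pi^\circ(x)\text{ at }x\}\le u .$$

*Proof* Call a voter *truthful* if each $B_j$ is the set of actions refuted by $Q$ at $x_j$.

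Draw $x,x_1,\dots,x_k$ independently from any distribution, and draw $i$ uniformly. By exchanging $x$ and $x_i$, we see that the truthful voter is refuted at $x$ with the same probability that a full pass through $x_1,\dots,x_k$ makes a correction at position $i$. By Lemma 1, this probability is at most $Ld\log(k+1)/k\le1/(4L)$.

In particular, for every distribution on $\{\xi_1,\dots,\xi_n\}$, some truthful voter built from these points is refuted with probability at most $1/(4L)$. By the minimax theorem, there is a distribution over such voters under which the probability of refutation is at most $1/(4L)$ at every $\xi_i$.

Draw $h$ voters independently from this distribution. By Chernoff's bound, the probability that at least $h/L$ of them are refuted at a given $\xi_i$ is at most $e^{-h/(2L)}<1/n$. A plurality action receives at least $h/L$ votes. Hence some committee $\pi^\circ$ is refuted at none of the $\xi_i$.

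The number of descriptions is at most $e^\Lambda$, where $\Lambda=h\big(\log k+k\log(n2^L)\big)$. Since $k=O(L^2d\log(2Ld))$ and $d\le n$, a suitable constant in the definition of $u$ gives $kh\le\Lambda\le nu/4$.

A fixed description uses at most $kh\le n/2$ of the points, and the others are independent of the committee it describes. So the probability that some committee is refuted on a set of measure greater than $v$, yet at none of the $\xi_i$, is at most $e^{\Lambda-vn/2}$. Integrating over $v$ bounds the expectation by $2(\Lambda+1)/n\le u$. □

### 4.2 Propagation of Errors

The next lemma makes no assumption about how the windows' initial states arise. For that reason it serves all four protocols.

**Lemma 9** *Let $\mathcal G_i$ be increasing $\sigma$-fields such that $W_1,\dots,W_{i-1}$, $X_{i,0}$ and all $\pi_{e,i}$ are $\mathcal G_i$-measurable. Suppose that, given $\mathcal G_i$, the window $W_i$ is generated by $\pi_b$ from $X_{i,0}$, and that there are at most $e^{nu}$ experts.*

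*Fix $Q\in\mathcal F$. Let $\pi_i^\circ$ be $\mathcal G_i$-measurable policies which, on every outcome, form the sequence of proposals of some expert. Assume that*

$$\frac1n\sum_i\mathbb P\big(Q\text{ refutes }\pi_i^\circ(X_{i,j})\text{ at }X_{i,j}\big)\le u\qquad\text{for all }j<m.\tag{3}$$

*Then*

$$\frac1n\sum_i\mathbb E\Big[\underline V_Q(X_{i,0})-\sum_eq_i(e)V^{\pi_{e,i}}(X_{i,0})\Big]\le5H\Phi(u).$$

*Proof* Write $\hat J_{e,i}=\hat J(\pi_{e,i},W_i)\ge0$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\log\sum_eq_i(e)e^{-\lambda\hat J_{e,i}}\le-\lambda\sum_eq_i(e)\hat J_{e,i}+\frac{\lambda^2}2\sum_eq_i(e)\hat J_{e,i}^2 .$$

The left-hand sides telescope, and on every outcome their sum is at least $-nu-\lambda\sum_i\hat J(\pi_i^\circ,W_i)$. We take expectations, apply Lemma 2 conditionally on $\mathcal G_i$, and substitute $\lambda=\sqrt u/s$. This gives

$$\frac1n\sum_i\mathbb E\sum_eq_i(e)J_m^{\pi_{e,i}}(X_{i,0})\le\frac1n\sum_i\mathbb E J_m^{\pi_i^\circ}(X_{i,0})+\frac32s\sqrt u.\tag{4}$$

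Let $D_i$ be the set of states at which $Q$ refutes $\pi_i^\circ$. Changing $\pi_i^\circ$ on $D_i$ to a greedy action gives an $\eta$-greedy policy, whose cost is at most $(H-\underline V_Q)/2$. The two policies agree until the first visit to $D_i$. If this visit occurs at time $j$, their costs differ by at most $H\gamma^j$.

The probability of being in $D_i$ at time $j$ under $\pi_i^\circ$ is at most $\pi_0^{-j}$ times that under $\pi_b$. By (3), the first term on the right of (4) is therefore at most

$$\frac1n\sum_i\mathbb E\,\frac{H-\underline V_Q(X_{i,0})}2+H\sum_{j<m}\gamma^j\pi_0^{-j}u .$$

The last sum is at most $\Phi(u)$, because $u\pi_0^{-j-1}\le1$ for $j<m$. Finally, $J^\pi\le J_m^\pi+H\gamma^m$. By (2), the total excess cost is at most $(\frac32+H)\Phi(u)$. Differences of values are twice the differences of costs. □

### 4.3 Lower Bounds

Given $Q\in\mathcal F$ and any kernel $P$, let the rewards be $\pm1$ with mean $Q-\gamma P\max_aQ\in[-1,1]$, independently of the next state. Then $Q^*=Q$. Whatever the values of $Q$ encode, each reward carries at most one bit.

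We use the following form of Fano's inequality. Suppose that $\sigma$ is uniform on $\mathcal A$ and independent of $Z$, and that $\hat a$ is a function of $(Y,Z)$. By data processing,

$$\mathrm{kl}\big(\mathbb P(\hat a=\sigma),1/L\big)\le I(\sigma;Y|Z),$$

where kl is the binary relative entropy. It is convex, and $\mathrm{kl}(p,q)\ge(q-p)^2/(2q)$ for $p\le q$. Hence, for any collection of such guesses,

$$\text{average information}<\frac1{8L}\quad\Longrightarrow\quad\text{average of }\mathbb P(\hat a=\sigma)\ge\frac1{2L}.\tag{5}$$

Here $\sigma$ is a refuted action, which the learner is trying to avoid. The behaviour policy below is uniform.

*Proof of Theorem 5c* Take a crossed set $x_1,\dots,x_D$ with $D=6LN$. Let $\nu=\rho$ be uniform on it, and let $P(\cdot|x,a)=\nu$. Draw $\sigma$ uniformly from $\mathcal A^D$ and realize $Q_\sigma$ as above.

Condition on all sampled states and on the randomness of the learner and the behaviour policy. These are independent of $\sigma$. The output is then a function of the vector $R$ of at most $N$ reward bits, and

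$$\frac1D\sum_iI(\sigma_i;R)\le\frac{N\log2}{D}<\frac1{8L}.$$

By (5), $\hat\pi$ is refuted on an expected fraction of at least $1/(2L)$ of the states. Every $X_j$ has law $\nu$ under every policy, so (1) gives the claim. □

*Proof of Theorem 5d* Here one reward might reveal the best action at the next node of the tree. We prevent this by skipping a random number of levels.

Let $M=12L$, and take a crossed tree of depth $D=8MN$. Draw $\sigma$ uniformly, and let $x_1,\dots,x_D$ be the states on its branch. From $x_z$ the system moves to $x_{z+y}$, whatever the action, where $y$ is uniform on $\{M+1,\dots,2M\}$ and indices are taken modulo $D$. All other states lead to $x_1$. Realize $Q_\sigma$ with this kernel. The level $Z_t$ of $X_t$ is independent of $\sigma$, and its uniform distribution is stationary.

Run the system for $2N$ steps. For $N<t\le2N$, define $\hat a_t$ as follows. In the online protocol it is $A_t$. In the path protocol, apply the algorithm to the $N$ steps preceding $t$, and take its action at $X_t$. By stationarity, each of these applications has the same expected loss.

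Fix a starting level $Z_1\le D/2$, so that the levels cannot wrap around. Fix also the randomness of the learner and the behaviour policy. Conditionally on the sequence of levels, define

$$I_{t,z}=I(\sigma_z;R_{<t}\mid\sigma_{<z}).$$

Under this conditioning, $\hat a_t$ is a function of $R_{<t}$ and $\sigma_{<Z_t}$, because the latter determines $X_1,\dots,X_t$.

The numbers $I_{t,z}$ depend only on the levels before time $t$. Given those levels, $Z_t$ is uniform on $S_t=\{Z_{t-1}+M+1,\dots,Z_{t-1}+2M\}$. The sets $S_t$ are disjoint. By the chain rule,

$$\sum_{t>N}\mathbb E I_{t,Z_t}=\frac1M\mathbb E\sum_{t>N}\sum_{z\in S_t}I_{t,z}\le\frac1M\mathbb E\sum_{z\le D}I_{2N,z}\le\frac{2N\log2}M<\frac N{8L}.$$

By (5), $\hat a_t$ is refuted with average probability at least $1/(2L)$, and a refuted action loses more than $\eta$.

In the path protocol, $Z_1\le D/2$ has probability $1/2$. In the online protocol we start at the root, and these $N$ steps are half of the total. Both cases give $\eta/(4L)$. □

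### 4.4 Proof of the Main Result

*Proof of Theorem 5a* Extract $2n$ windows separated by gaps of length $\tau$. Treating them as independent changes the expected loss by at most $4Hn\beta_\tau$. Use the initial states of the first $n$ windows as $\xi_1,\dots,\xi_n$, and pass the other windows to SelectPolicy.

Fix $Q\in\mathcal F$. Every $X_{i,j}$ has law $\nu$ and is independent of $\xi_1,\dots,\xi_n$. Hence the committee of Lemma 8 satisfies (3). Moreover, $X_{i,0}$ is independent of the experts and of $q_i$. Lemma 9 gives

$$\mathbb E\int V^{\hat\pi}d\nu\ge\int\underline V_Q\,d\nu-5H\Phi(u).$$

It remains to optimize over $Q$. □

*Proof of Theorem 5b* Consider consecutive windows and fix $Q\in\mathcal F$. After each window, look for the first of its states at which $Q$ refutes the current predictor. If there is one, make a justified correction there.

The resulting policies $\pi_i^\circ$ depend only on earlier windows. By Lemma 1 there are at most $d$ corrections. Thus the policies follow some script, and the left side of (3) is at most $d/n$. Lemma 9 applies, and every $X_{i,0}$ has law $\nu$.

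The algorithm draws $I$ first, and uses the last $I-1$ windows of the path as $W_1,\dots,W_{I-1}$. By stationarity, $(\hat\pi,X_{N+1})$ has the same law as the pair $(\pi_{e,I},X_{I,0})$ just analysed. Optimizing over $Q$ finishes the proof. □

*Proof of Theorem 4* Parts c) and d) of Theorem 5 prove necessity in all four protocols.

For sufficiency, take $Q=Q^*$, so that $\underline V_Q\ge V^*-H\eta$ everywhere. For the path protocols, apply parts a) and b). Given an accuracy, choose first $\eta$, then $n$ by (2), and then $\tau$.

With a simulator, generate independent windows from $\rho$ using uniform actions. Draw each $\xi_i$ from a uniformly chosen position of a separate window. Lemma 8 gives (3) with $\ell u$ in place of $u$. Since $\ell u\to0$, Lemma 9 proves learnability.

In the online protocol, let $p=N^{-1/2}$ and $n=\lceil2\sqrt N\rceil$, and use scripts. The learner works in rounds. At each decision time of round $i$, it tosses a coin with success probability $p$.

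- On failure, it draws a fresh expert $e$ from $q_i$ and takes one step with $\pi_{e,i}$.
- On success, it generates $W_i$ with uniform actions, which ends the round.

After $n$ rounds it acts arbitrarily. For the analysis, let all $n$ rounds be completed, even beyond time $N$.

Put $f_i(x)=\sum_eq_i(e)\mathcal L(\pi_{e,i},x)$. By (1), this bounds the expected one-step loss after a failure at $x$. Each coin is independent of the past, so the expected sum of $f_i$ over the decision times of round $i$ equals $\mathbb Ef_i(X_{i,0})/p$. Lemma 9 applies as in the previous proof. The expected total loss is thus at most

$$\frac np\big(H\eta+5H\Phi(u)\big)+2Hn\ell+2HN\,\mathbb P\big(\mathrm{Bin}(N,p)\ge n\big).$$

This is at most $(3H\eta+o(1))N$, uniformly over the instances. Letting $\eta$ decrease slowly with $N$ completes the proof. □

## 5 Related Work

Analyses of fitted value and policy iteration combine a capacity bound on the values with completeness and concentrability (Antos et al., 2008; Chen and Jiang, 2019). Haußmann et al. (2026) treat adaptively collected data. Completeness can be replaced by stronger coverage (Xie and Jiang, 2021), or by trajectory data together with linear realizability of all policies (Tkachuk et al., 2024). These results give sufficient conditions for polynomial sample complexity, and all of them limit the capacity of the values.

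On the negative side, Foster et al. (2022) show that with independent transitions, even a two-element set can be unlearnable under concentrability. The connectedness of the path is therefore indispensable for Theorem 4. Jia et al. (2024) prove that policy evaluation from trajectories can require superpolynomially many samples in the horizon. The decision-estimation coefficient of Foster et al. (2021) bounds the complexity of interactive learning from both sides, but its upper bounds carry a separate estimation term. We know of no earlier necessary and sufficient condition on an arbitrary set of action-value functions.

The closest positive result is that of Kearns et al. (2000), who use importance sampling to learn within a policy class of finite VC-dimension. It does not apply to, say, a ball of Lipschitz functions, whose greedy policies have infinite VC-dimension. The closest counterpart of Theorem 4b is due to Dawid and Tewari (2022), who relate supervised learning from general processes to online learning. Proposition 3c shows that for control the condition is strictly weaker than online learnability of the values.

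Several of our tools are borrowed.

- Counting shattered sets to control mistakes comes from the theory of partial concept classes (Alon et al., 2021). For more than two actions, our notion of a crossed set resembles combinatorial independence in dynamics (Kerr and Li, 2007).
- Crossed trees are a version of the bandit Littlestone dimension (Daniely et al., 2015) with a margin and several correct answers. Scripts follow Ben-David et al. (2009).
- Committees follow the compression argument of Moran and Yehudayoff (2016). Building candidates from unlabelled data follows Hopkins et al. (2022).
- The cost estimate is that of Precup et al. (2000), and the weighting is that of Auer et al. (2002).
- Theorem 6 uses hidden labels as in Foster et al. (2022). A similar exponent appears in the work of Hu and Wager (2023) on evaluation under partial observability.
- The recursion behind Theorem 7 is a form of the advantage-corrected returns of Murphy (2003) and Robins (2004). We add a propagation argument that is polynomial in the horizon.

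## 6 Conclusions and Future Work

Whether a set of action-value functions supports learning from a single path depends only on how its members cross. Crossed sets decide the question for mixing paths, and crossed trees decide it for arbitrary ones.

Theorem 4 does not characterize learning with polynomial dependence on the horizon, and the general algorithm is not computationally efficient. Theorems 6 and 7 show that such a characterization must involve more than crossings. The exponent $\kappa$ is optimal over all sets of a given dimension, but a particular set may admit a better one.

Our upper bounds also use the finiteness of the action set and knowledge of the behaviour policy. We have not determined the right condition when either is removed. Nor have we settled whether the particular algorithm of Antos et al. needs their margin-free dimension.

## Appendix

### A.1 Proof of Proposition 3

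a) A crossed set is a crossed tree, and refutation depends only on differences between actions.

b) Suppose that $d$ states are crossed. Finite fat-shattering dimension gives a supremum-norm $\eta/2$-cover of $\mathcal F$ on the corresponding $dL$ pairs, of size $M=\exp(O(\log^2d))$ (Alon et al., 1997). The greedy actions of a centre are not refuted by any function that it covers. Hence every $\sigma\in\mathcal A^d$ differs in all coordinates from one of $M$ vectors. This gives $L^d\le M(L-1)^d$, which bounds $d$.

Conversely, suppose that $\mathcal F_0$ fat-shatters $x_1,\dots,x_d$ at scale $\eta$. Given $\sigma$, choose the component $f_a$ to be low at the states with $\sigma_i=a$ and high at the others. The resulting function refutes every $\sigma_i$.

For $L=2$, a crossed set is shattered by the sets $\{f_1\ge f_2\}$.

c) Any two thresholds are ordered pointwise. So each $Q\in\mathcal F_0^2$ has an action that it never refutes, and no branch containing both actions can be realized. The function $(\frac12\mathbb I_{[0,t]},\frac14)$ refutes action 2 on $[0,t]$ and action 1 elsewhere. Binary search for $t$ gives crossed trees of every depth, while $d(\eta)$ is finite by b). □

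### A.2 Proof of Theorem 6

**The case $\kappa<1/2$.** Let $k=2+\lfloor\log(d/N)/\log\pi_0\rfloor$. Then $\pi_0^k\le d/N$, $\gamma^k\ge\gamma^2(d/N)^\kappa$ and $k\le c\log(2N/d)$.

The states are the roots $x_1,\dots,x_d$, which form level 0, and the inner states $(i,j,z)$ with $i\le d$, level $1\le j\le k$ and tag $z\le2M$. An instance is specified by $\sigma\in\{1,2\}^d$ and a balanced colouring $\chi:\{1,\dots,2M\}\to\{0,1\}$. To move with colour $b$ means to draw the next tag uniformly from $\chi^{-1}(b)$. Under $\nu$, the level, the index $i$ and the tag are independent and uniform.

With probability $1/k$ the next state is drawn from $\nu$. Otherwise:

- From $x_i$, action $a$ leads to $(i,1)$ with colour $\mathbb I\{a=\sigma_i\}$.
- From $(i,j)$ with $j<k$, the system moves to $(i,j+1)$. Action 1 keeps the colour, and action 2 redraws it uniformly.
- From level $k$, the system moves to a uniformly drawn root.

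At inner states action 2 earns $-1/2$. At level $k$ action 1 earns $(1-\gamma)\chi(z)/2$. All other rewards are zero. The behaviour policy is uniform at the roots, and takes action 1 with probability $\pi_0$ elsewhere.

Then $\nu$ is stationary and $\beta_j\le(1-1/k)^j$. Starting from $\nu$, a policy can affect only the colour, so $c_{\nu,\nu}(j)\le2$.

Let $\mathcal F$ contain all $Q$ with $Q(x,2)\in[-1/2,-(1-\gamma)/2]$ at inner states and all other values in $[0,1/2]$. Action 1 is never refuted at an inner state, so $d^{\rm seq}(0)\le d$. Greedy policies take action 1 there, which gives $T^\pi\mathcal F\subset\mathcal F$. In particular $T\mathcal F\subset\mathcal F$. Since $\mathcal F$ is closed, $Q^*\in\mathcal F$.

The wrong action at a root loses

$$\big(\gamma(1-1/k)\big)^k\,\frac{1-\gamma}2\ge\frac{\gamma^k(1-\gamma)}8 .$$

Draw $\sigma$ and $\chi$ uniformly. Given the sequence of colours, the observed tags converge in total variation to independent uniform tags as $M\to\infty$. For large $M$ they can therefore be ignored.

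Couple two instances that differ only in $\sigma_i$. Their remaining observations agree unless the path leaves $x_i$ and traverses all $k$ levels using action 1. This has probability at most $N\pi_0^k/(d(k+1))\le1/3$. For large $M$, every algorithm thus errs at each root with probability at least $1/4$, and

$$\mathbb E\,\mathcal L(\hat\pi,\nu)\ge\frac{\gamma^k(1-\gamma)}{32(k+1)}.$$

With probability $1/k$ the state $X_{N+1}$ is a fresh draw from $\nu$. The other criterion therefore costs at most a further factor of $k$.

**The case $\kappa=1/2$.** Use $d$ states, drawn independently and uniformly, with uniform behaviour. Let $\mathcal F$ contain all $[0,1/2]$-valued functions. The reward is $(1-\gamma)/2$ times a Bernoulli variable. Its mean is $1/2+\Delta$ for action $\sigma_i$ at $x_i$, and $1/2-\Delta$ for the other action, where $\Delta=\frac18\sqrt{d/N}$.

Changing one $\sigma_i$ changes the law of the data by relative entropy at most $(N/d)\,4\Delta^2/(1/4-\Delta^2)<1/2$. By Pinsker's inequality, the average error probability at each state is at least $1/4$. The loss is at least $(1-\gamma)\Delta/4$. □

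### A.3 Proof of Theorem 7

Extract $K$ batches of $n$ windows of length $K$, with gaps of length $\tau$. Treating them as independent costs $2HKn\beta_\tau$.

We represent each value iterate by a function of the trajectory whose conditional mean is that iterate. For a trajectory $w=(x_0,a_0,r_0,x_1,\dots)$, let $w^+$ be its shift by one step. Put $Y_0=0$ and

$$G_k(w)=r_0+\gamma Y_{k-1}(w^+),\qquad Y_k(w)=G_k(w)+\Big[\max_a\hat g_k(x_0,a)\Big]_0^{2H}.$$

The brackets denote truncation to $[0,2H]$, and $\hat g_k$ is fitted on batch $k$ as described below. Both functions depend only on the first $k$ steps. By induction they are bounded by $B=3H^2$.

Hold the fitted functions fixed. Let $V_k(x)$ be the mean of $Y_k$ on a fresh $\pi_b$-trajectory from $x$. Write $\bar Q(x)=\sum_a\pi_b(a|x)Q(x,a)$, and put

$$Q_k=r+\gamma PV_{k-1},\qquad g_k=Q_k-\bar Q_k .$$

As $V_{k-1}$ is a bounded function of the state, it belongs to $\mathcal F$. By completeness, $Q_k\in\mathcal F$. Hence $g_k(\cdot,a)$ lies in the known space spanned by the $d$ coordinates of $\phi(\cdot,a)-\bar\phi$. Moreover,

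$$\mathbb E\Big[\Big(\frac{\mathbb I\{a_0=a\}}{\pi_b(a|x_0)}-1\Big)G_k\,\Big|\,x_0\Big]=g_k(x_0,a).$$

This response has conditional variance at most $B^2/\pi_0$, and $|g_k|\le2B$. Let $\hat g_k(\cdot,a)$ be its least-squares fit in that space, truncated to $[-2B,2B]$.

We use Theorem 11.3 of Györfi et al. (2002). If the regression function lies in a $d$-dimensional space and is bounded by $b$, and the conditional variance is at most $v$, then least squares truncated at $b$ has expected squared $L^2$-error at most $c\max\{v,b^2\}\,d(1+\log n)/n$. With $e_k=\max_a|\hat g_k-g_k|$, this gives

$$\mathbb E\|e_k\|_\nu\le cH^2\sqrt{\frac{Ld\log n}{\pi_0n}},\tag{6}$$

where $\|\cdot\|_\nu$ is the $L^2(\nu)$-norm.

Define $\Gamma Q=\min\{\bar Q+2H,\max_aQ\}$. Then

$$\Gamma Q^*=V^*,\qquad|\Gamma Q-\Gamma Q'|\le\max_a|Q-Q'|,\qquad|V_k-\Gamma Q_k|\le e_k .$$

Put $\delta_0=H$ and $\delta_k=\max_a|Q_k-Q^*|+e_k$. It follows that $|V_k-V^*|\le\delta_k$ and

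$$\delta_k\le\gamma\max_aP\delta_{k-1}+e_k .$$

The maximum is attained by a policy. Therefore, for any distribution $\mu$ reachable from $\rho$ in $j$ steps,

$$\int\delta_K\,d\mu\le\sum_{i<K}\gamma^ic_{\rho,\nu}(i+j)^{1/2}\|e_{K-i}\|_\nu+H\gamma^K.$$

Return the policy $\hat\pi$ that is greedy for $\hat g_K$. It is also greedy for $\bar Q_K+\hat g_K$, which is within $\delta_K$ of $Q^*$. Its one-step loss is therefore at most $2\delta_K$. By (1) and Jensen's inequality,

$$\mathbb E\,\mathcal L(\hat\pi,\rho)\le2H^2C^{1/2}\max_k\mathbb E\|e_k\|_\nu+2H^2\gamma^K .$$

Together with (6) and the cost of blocking, this proves the theorem. □
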